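# A Semi-Local Criterion for Hybrid Inverse Free Newton Algorithms That Is Optimal up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid Newton-like algorithm replaces the inverse in a Newton-like step by $k+1$ terms of a Neumann series. Argyros, George, Regmi and Argyros proved its semi-local convergence when the operator in this series has norm at most $\gamma<1/2$. We construct a majorizing sequence that needs no such restriction, recovers their theorem, and is attained for Kantorovich-type data.

We then locate the worst-case convergence threshold for the initial residual. Here the exact derivative is used, it has a concave modulus of continuity $w$, and the bounds hold on the whole space. For every $\gamma\in(0,1)$ and $k\ge1$, the threshold lies between $\eta_c(w)$ and $2\eta_c(w/15)$, where $\eta_c$ is given by one scalar equation. If $w$ is unbounded, convergence from every initial point is guaranteed if and only if $(1+\gamma)(1+\gamma+\dots+\gamma^k)\le2$. For $w(t)=Kt$, the threshold is determined within a factor $30$, and within a factor $2$ if $\gamma\le1/2$. For this modulus and $\gamma\ge2/3$, it has order $(1-\gamma)\max\{1/k,1-\gamma\}/K$.

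**Keywords:** hybrid Newton-like algorithm; Neumann series; Banach space; majorizing sequence; semi-local convergence

**MSC:** 65J15; 65H10; 47J25; 49M15

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $\Omega\subset X$ be open and convex, and let $G:\Omega\to Y$ be Fréchet differentiable. We seek a solution $x^*$ of

$$G(x)=0. \tag{1}$$

Fix an invertible $\Delta\in\mathcal L(X,Y)$. The solutions of (1) are the fixed points of the Picard operator $P$, or equivalently the zeros of the residual $r$, where

$$P(x)=x-\Delta^{-1}G(x),\qquad r(x)=P(x)-x.$$

Iterating $P$ is cheap but may be slow. A Newton-like step $x-L(x)^{-1}G(x)$, where $L(x)\in\mathcal L(X,Y)$ approximates $G'(x)$, needs a new inverse at every point. The hybrid algorithm of [1] lies between the two:

$$x_{n+1}=x_n+\sum_{j=0}^{k}\Gamma(x_n)^j\,r(x_n),\qquad \Gamma(x)=I-\Delta^{-1}L(x). \tag{2}$$

Its semi-local convergence is established in [1, Theorem 2] for $\|\Gamma(x)\|\le\gamma<1/2$, under conditions on a recursively defined scalar sequence. Related algorithms are studied in [2].

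For $L=G'$, algorithm (2) is a Newton-iterative method, whose local theory is classical [3,4]. In dynamic programming it appears as modified policy iteration [5]. It is also an inexact Newton method, so the theorem of Ferreira and Svaiter [6] applies under a strict Kantorovich condition when the truncation error is small enough.

Suppose that $\|\Gamma(x)\|\le\gamma<1$, that $\Delta^{-1}G'$ is $K$-Lipschitz and that $\|r(x_0)\|\le\eta$. In terms of these data, Kantorovich's condition [7] reads $K\eta\le(1-\gamma)^2/2$. Mysovskikh's condition for Newton's algorithm [3] reads $K\eta<2(1-\gamma)^2$. Neither condition involves $k$.

We determine how the admissible residual depends on $\gamma$, on $k$, and on a modulus of continuity $w$ of $\Delta^{-1}G'$. For $k\ge1$, write

$$p=\sum_{j=0}^{k-1}\gamma^j,\qquad a=\sum_{j=0}^{k}\gamma^j,\qquad q=\gamma^{k+1},\qquad W(s)=\int_0^s\min\{w(\tau),2\gamma\}\,d\tau. \tag{3}$$

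Thus $a=p+\gamma^k=1+\gamma p$ and $1-q=(1-\gamma)a$. The results are as follows.

1. Theorem 1 is a semi-local theorem for general $L$ without the restriction $\gamma<1/2$. It contains [1, Theorem 2], with error bounds that are never larger.
2. For $L=G'$, and with the bounds valid on a specified ball, it gives convergence whenever $W(p\eta)<(1-q)\eta$ (Theorem 2).
3. For $L=G'$, concave $w$ and bounds valid on all of $X$, this criterion is optimal up to absolute constants, uniformly in $\gamma$, $k$ and $w$ (Theorem 3). For unbounded $w$ it gives the exact condition for global convergence.

Majorizing sequences go back to Kantorovich and Rheinboldt [7,8], and a radius and a residual are also tracked together in [6]. We add two ingredients. The first is a splitting of the step in which the last Neumann term incurs no linearization error. The second is a family of cycles in the Euclidean plane.

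Section 2 contains the semi-local analysis, Section 3 the explicit criterion, and Section 4 its optimality. Section 5 treats the sharpness of the error bounds. Examples and concluding remarks follow in Sections 6 and 7.

## 2. Semi-Local Analysis

We write $U[z,R]$ for the closed ball with center $z$ and radius $R$, and $t_+=\max\{t,0\}$. A *majorant function* is a continuous nonnegative function of one or two nonnegative variables that is nondecreasing in each of them. We use the mean value inequality in the following form: if $f:[0,1]\to X$ is differentiable and $\|f'\|\le c$ with $c$ continuous, then $\|f(1)-f(0)\|\le\int_0^1c$.

**Lemma 1.** *Let $x\in\Omega$, $k\ge0$, $v=\sum_{j<k}\Gamma(x)^jr(x)$ and $u=\Gamma(x)^kr(x)$. If $x+v$ and $x+v+u$ lie in $\Omega$, then*

$$r(x+v+u)=\big[P(x+v)-P(x)-\Gamma(x)v\big]+\big[P(x+v+u)-P(x+v)\big]. \tag{4}$$

**Proof.** We have $v+u=r(x)+\Gamma(x)v$, so $x+v+u=P(x)+\Gamma(x)v$. Subtract this from $P(x+v+u)$. $\square$

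In Theorem 1, step $n$ of (2) may use its own order $k_n\ge0$.

Suppose:

**(A1)** $U[z,R]\subset\Omega$, $\|x_0-z\|\le t_0$ and $\|r(x_0)\|\le\eta$.

**(A2)** There are majorant functions $g,w_0$ such that, for $x\in U[z,R]$,

$$\|\Gamma(x)\|\le g(\|x-z\|),\qquad \|P'(x)\|\le w_0(\|x-z\|).$$

**(A3)** There is a majorant function $e$ such that, whenever $\|x-z\|+\|y-x\|\le R$,

$$\|\Delta^{-1}(G'(y)-L(x))\|\le e(\|x-z\|,\|y-x\|).$$

Define the majorant functions

$$e_1(t,\tau)=\min\{e(t,\tau),\,g(t)+w_0(t+\tau)\},\qquad e_2(t,\tau)=\min\{w_0(t+\tau),\,g(t)+e(t,\tau)\}.$$

Starting from $t_0$ and $\rho_0=\eta$, set

$$\begin{gathered}
\ell_n=\rho_n\sum_{j<k_n}g(t_n)^j,\qquad d_n=\rho_n\sum_{j\le k_n}g(t_n)^j,\qquad t_{n+1}=t_n+d_n,\\
\rho_{n+1}=\int_0^{\ell_n}e_1(t_n,\tau)\,d\tau+\int_{\ell_n}^{d_n}e_2(t_n,\tau)\,d\tau.
\end{gathered} \tag{5}$$

**(A4)** $t_n\le R$ for all $n$.

Under (A4), the nondecreasing sequence $\{t_n\}$ has a limit $t^*\le R$.

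**Theorem 1.** *Under (A1)–(A4), the iterates (2) are well defined, satisfy $x_n\in U[z,t_n]$, and converge to a solution $x^*\in U[z,t^*]$ of (1). For all $n$,*

$$\|r(x_n)\|\le\rho_n,\qquad \|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x^*-x_n\|\le t^*-t_n. \tag{6}$$

**Proof.** Assume that $\|x_n-z\|\le t_n$ and $\|r(x_n)\|\le\rho_n$. This holds for $n=0$ by (A1). Let $v,u$ be the vectors of Lemma 1 for $x=x_n$ and $k=k_n$. By (A2),

$$\|v\|\le\ell_n,\qquad \|u\|\le d_n-\ell_n.$$

Hence $\|x_{n+1}-x_n\|\le d_n$ and $\|x_{n+1}-z\|\le t_{n+1}\le R$.

Let $\|y-x_n\|\le\tau\le d_n$. Since $P'(y)-\Gamma(x_n)=\Delta^{-1}(L(x_n)-G'(y))$, conditions (A2), (A3) and the triangle inequality give

$$\|P'(y)-\Gamma(x_n)\|\le e_1(t_n,\tau),\qquad \|P'(y)\|\le e_2(t_n,\tau).$$

By the mean value inequality, the first bracket in (4) has norm at most

$$\int_0^1e_1(t_n,s\ell_n)\,\ell_n\,ds,$$

and the second has norm at most

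$$\int_0^1e_2\big(t_n,\ell_n+s(d_n-\ell_n)\big)(d_n-\ell_n)\,ds.$$

The sum of these integrals is $\rho_{n+1}$, which completes the induction.

It follows that $\{x_n\}$ is a Cauchy sequence and that its limit $x^*$ satisfies the last estimate in (6). Finally, $\|r(x_n)\|\le\rho_n\le d_n\to0$, so $G(x^*)=0$ by continuity. $\square$

We next compare with [1, Theorem 2]. There $k$ is fixed, $\gamma<1/2$, $\|x_1-x_0\|\le\delta$ and $\bar b=1/(1-\gamma p)$. Its hypotheses give (A2) and (A3) on a ball $U[x_0,\alpha]\subset\Omega$, with $g\equiv\gamma$ and $e(t,\tau)=w_1(t)+w(\tau)$. The radius $\alpha$ is the limit of the sequence defined by $\alpha_0=0$, $\alpha_1=\delta$ and

$$\alpha_{n+2}-\alpha_{n+1}=a\int_0^{\alpha_{n+1}-\alpha_n}e(\alpha_n,\tau)\,d\tau+a\bar b\,q\,(\alpha_{n+1}-\alpha_n). \tag{7}$$

The ratios of consecutive increments are also required to be less than one. We extend $w_0,w_1,w$ as constants beyond $\alpha$.

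**Corollary 1.** *Under the hypotheses of [1, Theorem 2], Theorem 1 applies from the index $1$ onward, with $z=x_0$, $R=\alpha$, $t_1=\delta$ and $\rho_1=(\alpha_2-\alpha_1)/a$. Moreover, $t_n\le\alpha_n$ and $t^*-t_n\le\alpha-\alpha_n$ for $n\ge1$.*

**Proof.** From (2), $(1-\gamma p)\|r(x_0)\|\le\delta$ and

$$r(x_1)=\big[P(x_1)-P(x_0)-\Gamma(x_0)(x_1-x_0)\big]+\Gamma(x_0)^{k+1}r(x_0).$$

Thus $\|r(x_1)\|\le\int_0^\delta e(0,\tau)\,d\tau+\bar bq\delta=\rho_1$, and $d_1=\alpha_2-\alpha_1$. Since $e_1\le e$ and $e_2\le\gamma+e$, formula (5) gives

$$d_{n+1}\le a\int_0^{d_n}e(t_n,\tau)\,d\tau+q\,d_n.$$

As $a\bar b\ge1$, comparison with (7) shows inductively that $t_n\le\alpha_n$ and $d_n\le\alpha_{n+1}-\alpha_n$. This proves (A4), and summation gives the last assertion. $\square$

From now on, $z=x_0$ and $t_0=0$.

## 3. An Explicit Convergence Criterion

Fix $k\ge1$ and use the notation (3). The function $W$ is convex and $W(0)=0$, so $W(s)/s$ is nondecreasing.

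**Theorem 2.** *Let $w$ be a majorant function, let $\eta>0$, and let $\|r(x_0)\|\le\eta$. Suppose that, for $x,y\in U[x_0,R]\subset\Omega$,*

$$\|\Gamma(x)\|\le\gamma,\qquad \|\Delta^{-1}(G'(x)-L(x))\|\le\mu,\qquad \|\Delta^{-1}(G'(y)-G'(x))\|\le w(\|y-x\|).$$

*Suppose also that*

$$\theta:=q+\mu a+\frac{W(p\eta)}{\eta}<1,\qquad R\ge\frac{a\eta}{1-\theta}. \tag{8}$$

*Then (2) converges to a solution $x^*$ of (1). The estimates (6) hold with*

$$\rho_{n+1}=(q+\mu a)\rho_n+W(p\rho_n),\qquad t_{n+1}=t_n+a\rho_n. \tag{9}$$

*In particular, $\|x^*-x_n\|\le a\eta\,\theta^n/(1-\theta)$.*

**Proof.** Take $g\equiv\gamma$, $w_0\equiv\gamma+\mu$ and $e(t,\tau)=\mu+w(\tau)$. Then $e_1=\mu+\min\{w,2\gamma\}$ and $e_2=\gamma+\mu$, so (5) becomes (9). If $\rho_n\le\eta$, then $\rho_{n+1}\le\theta\rho_n$. Hence $\rho_n\le\theta^n\eta$ and $t_n\le a\eta/(1-\theta)\le R$, and Theorem 1 applies. $\square$

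**Remark 1.** The inequality $\theta<1$ is equivalent to $W(p\eta)<(1-\gamma-\mu)a\eta$. If $w(0)=0$, it holds for small $\eta$ whenever $\gamma+\mu<1$. This range cannot be enlarged. For $\gamma+\mu=1$, the scalar problem $P(x)=x+\eta$, $\Gamma\equiv\gamma$ has no solution.

## 4. Optimality of the Criterion

In this section, $0<\gamma<1$, $k\ge1$, and $w$ is a concave majorant function with $w(0)=0$. Then $|w(s)-w(t)|\le w(|s-t|)$. Since $\min\{w,2\gamma\}$ is also concave and vanishes at zero,

$$W(cs)\ge c^2W(s)\qquad(0\le c\le1). \tag{10}$$

**Definition 1.** *The class $\mathcal C(\gamma,w)$ consists of all problems with $\Omega=X$ and $L=G'$, so that $\Gamma=P'$, for which*

$$\|P'(x)\|\le\gamma,\qquad \|P'(y)-P'(x)\|\le w(\|y-x\|)\qquad(x,y\in X).$$

*The convergence threshold $\eta^*(w)$ is the infimum of $\|r(x_0)\|$ over all such problems and initial points for which (2) fails to converge to a solution. It equals $+\infty$ if there are none.*

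Set

$$\eta_c(w)=\sup\{\eta>0:\ W(p\eta)<(1-q)\eta\}\in(0,+\infty]. \tag{11}$$

The inequality in (11) holds for all $\eta\in(0,\eta_c(w))$. If $\eta_c(w)$ is finite, equality holds there. Theorem 2 with $\mu=0$ gives $\eta^*(w)\ge\eta_c(w)$.

All constructions below have $Y=X$, $\Delta=I$, $G=I-P$ and $x_0=0$. We first show that the one-step estimate in (9) is exact.

**Proposition 1.** *For every $\eta>0$, some problem in $\mathcal C(\gamma,w)$ has $\|r(x_0)\|=\eta$ and $\|r(x_1)\|=q\eta+W(p\eta)$. Consequently, $\eta_c(w)$, when finite, is the smallest positive residual norm that a step of (2) can fail to reduce.*

**Proof.** Give $\mathbb R^{k+2}$ the maximum norm and coordinates $y_0,\dots,y_{k+1}$. Define

$$\begin{aligned}
P_0(y)&=\gamma y_1+W\big(\tfrac12(y_{k+1}-y_1)_+\big),\\
P_i(y)&=-\eta+\gamma y_{i+1}\qquad(1\le i\le k),\\
P_{k+1}(y)&=\eta+\gamma y_{k+1}.
\end{aligned}$$

Only row $0$ of $P'$ varies. Its two possibly nonzero entries are $\gamma-h/2$ and $h/2$, where

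$$h=\min\big\{w\big(\tfrac12(y_{k+1}-y_1)_+\big),2\gamma\big\}.$$

Hence the problem belongs to $\mathcal C(\gamma,w)$.

We have $r(0)=(0,-\eta,\dots,-\eta,\eta)$. Coordinates $0$, $1$ and $k+1$ of $x_1$ are therefore $-\gamma p\eta$, $(\gamma^k-p)\eta$ and $a\eta$. It follows that coordinate $0$ of $r(x_1)$ equals $q\eta+W(p\eta)$. By (4), this is also an upper bound for $\|r(x_1)\|$ throughout the class. $\square$

A single bad step does not prevent convergence. To bound $\eta^*(w)$ from above, we construct cycles.

**Lemma 2.** *For real $\vartheta$, put*

$$\zeta=\gamma e^{i\vartheta},\qquad S=\sum_{j=0}^k\zeta^j,\qquad Z=1+\zeta^{k+1},\qquad D=\frac{\operatorname{Re}(e^{i\vartheta}\bar ZS)}{|Z|}.$$

*Suppose that $D>0$ and that $W(D\xi)\ge|Z|\xi$ for some $\xi>0$. Then there is a problem in $\mathcal C(\gamma,w)$ on the Euclidean plane with $\|r(x_0)\|=2\xi$ and $x_2=x_0\ne x_1$. Thus $\eta^*(w)\le2\xi$. If $\vartheta=0$, the problem can be taken on the real line.*

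**Proof.** Identify the plane with $\mathbb C$. Put $\eta=2\xi$, $b=e^{-i\vartheta}Z/|Z|$ and $\kappa=|Z|\xi/W(D\xi)\in(0,1]$. Define

$$h(t)=\kappa\min\big\{w\big((\min\{t,D\eta-t\})_+\big),\,2\gamma\big\},\qquad H(t)=\int_0^th(\tau)\,d\tau,$$

and

$$P(x)=\eta+\zeta x-H\big(\operatorname{Re}(\bar bx)\big)\frac{Z}{|Z|}.$$

The real derivative of $P$ is

$$P'(x)y=e^{i\vartheta}\Big(\gamma y-h\big(\operatorname{Re}(\bar bx)\big)\operatorname{Re}(\bar by)\,b\Big).$$

This is a rotation composed with a symmetric operator whose eigenvalues are $\gamma$ and $\gamma-h\in[-\gamma,\gamma]$. Also $|h(s)-h(t)|\le w(|s-t|)$. Hence the problem belongs to $\mathcal C(\gamma,w)$.

Since $h(0)=0$, the operator $P'(0)$ is multiplication by $\zeta$. Therefore $x_1=S\eta\neq0$ and $\operatorname{Re}(\bar bx_1)=D\eta$. At this point,

$$h(D\eta)=0,\qquad H(D\eta)=2\kappa W(D\xi)=|Z|\eta.$$

Thus $P'(x_1)$ is again multiplication by $\zeta$, and

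$$r(x_1)=\eta+(\zeta-1)S\eta-Z\eta=(\zeta^{k+1}-Z)\eta=-\eta.$$

It follows that $x_2=x_1-S\eta=0$. For $\vartheta=0$, restrict $P$ to $\mathbb R$. $\square$

The choice $\vartheta=0$ gives $D=a$ and $|Z|=1+q$. When $q$ is close to one, we need $|Z|$ of order $1-q$ while $D$ remains of order $p$. A rotation slightly below $\pi/(k+1)$ achieves both.

**Lemma 3.** *If $\varepsilon:=1-q\le1/8$ and $\vartheta=(\pi-3\varepsilon)/(k+1)$, then $|Z|\le\sqrt{10}\,\varepsilon$ and $D\ge0.47\,p$.*

**Proof.** Put $m=k+1$ and $\sigma=\sin(\vartheta/2)$. First,

$$|Z|^2=\varepsilon^2+4q\sin^2(3\varepsilon/2)\le10\varepsilon^2.$$

Next, $S=(1-\zeta^m)/(1-\zeta)$, and

$$\frac{e^{i\vartheta}}{1-\zeta}=\frac{e^{i\vartheta}-\gamma}{|1-\zeta|^2},\qquad \bar Z(1-\zeta^m)=1-q^2-2iq\sin3\varepsilon.$$

Taking the real part of the product gives

$$D|Z|=\frac{(1-q^2)(\cos\vartheta-\gamma)+2q\sin\vartheta\,\sin3\varepsilon}{(1-\gamma)^2+4\gamma\sigma^2}. \tag{12}$$

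From $\varepsilon=(1-\gamma)a\ge(1-\gamma)mq$ we get $1-\gamma\le1/(7m)$. Also $\sigma\ge\vartheta/\pi\ge0.88/m$. Hence the denominator in (12) is at most $1.01\cdot4\sigma^2$.

Since $\cos\vartheta-\gamma\ge-2\sigma^2$ and $1-q^2\le2\varepsilon$, the numerator is at least

$$4\sigma^2\big[q\sin(3\varepsilon)\cot(\vartheta/2)-\varepsilon\big].$$

The inequality $\sin x\ge x-x^3/6$ gives

$$q\sin3\varepsilon\ge\tfrac78\cdot3\varepsilon\big(1-\tfrac{3}{128}\big)\ge2.56\,\varepsilon.$$

The function $1/x-\cot x$ increases on $(0,\pi/4]$, so

$$\cot\frac\vartheta2\ge\cot\frac{\pi}{2m}\ge\frac{2m}{\pi}-\Big(\frac4\pi-1\Big)=1+\frac{2(k-1)}{\pi}.$$

The bracket is therefore at least $(1.56+1.62(k-1))\varepsilon\ge1.56\,k\varepsilon$. Thus $D|Z|\ge1.5\,k\varepsilon$. Since $p\le k$, we obtain $D\ge1.5\,k/\sqrt{10}\ge0.47\,p$. $\square$

**Theorem 3.** *For all $\gamma\in(0,1)$, all $k\ge1$, and every concave majorant function $w$ with $w(0)=0$,*

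$$\eta_c(w)\le\eta^*(w)\le2\,\eta_c(w/15). \tag{13}$$

*If $\eta_c(w)<\infty$ and $w(p\,\eta_c(w))\ge2\gamma$, then $\eta^*(w)\le2\eta_c(w)$.*

**Proof.** The lower bound follows from Theorem 2. For the upper bound, we may assume that $\xi=\eta_c(w/15)$ is finite. Then

$$\int_0^{p\xi}\min\{w(\tau)/15,\,2\gamma\}\,d\tau=(1-q)\xi. \tag{14}$$

We verify the hypothesis of Lemma 2 in three cases.

*Case 1: $w(p\xi)\ge2\gamma$.* By (14), $W(p\xi)\ge(1-q)\xi$. Hence

$$W(a\xi)=W(p\xi)+2\gamma\cdot\gamma^k\xi\ge(1+q)\xi,$$

and Lemma 2 applies with $\vartheta=0$. The same argument with $\xi=\eta_c(w)$ proves the last assertion of the theorem.

*Case 2: $w(p\xi)<2\gamma$ and $q\le7/8$.* Now (14) gives $W(p\xi)=15(1-q)\xi\ge(1+q)\xi$. Since $a\ge p$, we may again take $\vartheta=0$.

*Case 3: $w(p\xi)<2\gamma$ and $q>7/8$.* Again $W(p\xi)=15(1-q)\xi$. Choose $\vartheta$ as in Lemma 3. By (10),

$$W(D\xi)\ge0.47^2\cdot15(1-q)\xi>\sqrt{10}\,(1-q)\xi\ge|Z|\xi.$$

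In each case, $\eta^*(w)\le2\xi$. $\square$

**Corollary 2.** *Suppose in addition that $w$ is unbounded. Algorithm (2) converges to a solution for every problem in $\mathcal C(\gamma,w)$ and every initial point if and only if*

$$(1+\gamma)(1+\gamma+\dots+\gamma^k)\le2. \tag{15}$$

**Proof.** We have $W(s)/s<2\gamma$, and $W(s)/s\to2\gamma$ as $s\to\infty$. Hence $\eta_c(w)=\infty$ exactly when $2\gamma p\le1-q$. The same holds for $w/15$. Now use (13) and the identity $2\gamma p+q-1=(1+\gamma)a-2$. $\square$

The largest $\gamma$ allowed by (15) is $\sqrt2-1$ for $k=1$, and it decreases to $1/3$ as $k\to\infty$. The limiting constant is familiar from untruncated iterations for contractions; see [9].

**Corollary 3.** *If $w(t)=Kt^\nu$ with $K>0$ and $0<\nu\le1$, then $\eta_c\le\eta^*\le2\cdot15^{1/\nu}\eta_c$. For $\nu=1$,*

$$K\eta_c=\begin{cases}
+\infty, & 2\gamma p\le1-q,\\[1mm]
\dfrac{2\gamma^2}{(1+\gamma)a-2}, & \gamma p\le1-q<2\gamma p,\\[3mm]
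\dfrac{2(1-q)}{p^2}, & 1-q\le\gamma p.
\end{cases} \tag{16}$$

*Still for $\nu=1$, we have $\eta^*\le2\eta_c$ if $\gamma\le1/2$. If $\gamma\ge2/3$, then $K\eta^*$ lies between two absolute positive multiples of*

$$(1-\gamma)\max\{1/k,\,1-\gamma\}.$$

**Proof.** Since $w(t)/15=w(15^{-1/\nu}t)$, a change of variable gives $\eta_c(w/15)=15^{1/\nu}\eta_c(w)$.

Let $\nu=1$. Then $W(s)=Ks^2/2$ for $Ks\le2\gamma$, and $W(s)=2\gamma s-2\gamma^2/K$ otherwise. This gives (16), with $Kp\eta_c\ge2\gamma$ in its second case.

If $\gamma\le1/2$, then $\gamma p+q=\gamma+\dots+\gamma^{k+1}<1$. So either $\eta_c=\infty$ or the last assertion of Theorem 3 applies.

If $\gamma\ge2/3$, then $\gamma p+q>1$, and so $K\eta_c=2(1-\gamma)a/p^2$. Put $M=\min\{k,1/(1-\gamma)\}$. We have $p\le a\le2p$. Also $M/2\le p\le M$, where the lower bound follows from $\gamma^k\le\exp(-k(1-\gamma))$. The assertion follows. $\square$

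**Remark 2.**

(1) *Truncation can enlarge the convergence domain by an unbounded factor.* The construction of Lemma 2 also works for Newton's algorithm, with $\vartheta=0$, $S=D=1/(1-\gamma)$ and $Z=1$. For $w(t)=Kt$ and $\gamma\ge1/2$, it gives a Newton cycle with initial residual $4(1-\gamma)^2/K$. For fixed $k$, on the other hand, $K\eta_c\sim2(k+1)(1-\gamma)/k^2$ as $\gamma\to1$.

(2) *The plane is needed in Theorem 3.* On the real line, $r(x_{n+1})=c\,r(x_n)$ with $c=1-(1-M)A$. Here $|M|\le\gamma$ and $A=\sum_{j\le k}\Gamma(x_n)^j\ge1-\gamma$, so $c\le1-(1-\gamma)^2$. If $\Gamma(x_n)\le0$, then $A\le1$ and $c\ge-\gamma$. Otherwise,

$$c=\Gamma(x_n)^{k+1}+(M-\Gamma(x_n))A\ge-W(a\eta)/\eta$$

as long as $|r(x_n)|\le\eta$. Thus $W(a\eta)<\eta$ suffices on the line. For $w(t)=Kt$, this holds when $K\eta<2/(k+1)^2$, whereas $\eta^*\to0$ as $\gamma\to1$.

## 5. Error Analysis

We return to general $L$ and arbitrary orders $k_n$. For Kantorovich-type data, the whole sequence (5) is attained.

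**Proposition 2.** *Let $g,e,\psi$ be majorant functions with*

$$g(t)+e(t,\tau)\le\psi(t+\tau)\qquad(t,\tau\ge0), \tag{17}$$

*and put $w_0=\psi$ and $\varphi(t)=\eta+\int_0^t\psi$.*

*(i) If $\varphi(R)\le R$, then (A4) holds for every sequence $\{k_n\}$.*

*(ii) If (17) is an identity, some scalar problem satisfies (A1)–(A3) for every $R$ and has $x_n=t_n$ and $r(x_n)=\rho_n$ for all $n$. Its iterates converge if and only if $\varphi(R)\le R$ for some $R\ge0$. In that case all estimates (6) are equalities.*

**Proof.** (i) Assume that $t_n\le R$ and $t_n+\rho_n\le\varphi(t_n)$, as is true for $n=0$. Put $s_j=t_n+\rho_n\sum_{i<j}g(t_n)^i$. Since $g(t_n)\le\psi(t_n)$,

$$s_{j+1}=t_n+\rho_n+g(t_n)(s_j-t_n)\le\varphi(s_j).$$

Hence $s_j\le R$ for all $j$, and in particular $t_{n+1}=s_{k_n+1}\le R$. By (5) and (17), $g(t_n)\ell_n+\rho_{n+1}\le\int_{t_n}^{t_{n+1}}\psi$. Therefore

$$t_{n+1}+\rho_{n+1}=t_n+\rho_n+g(t_n)\ell_n+\rho_{n+1}\le\varphi(t_{n+1}),$$

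which completes the induction.

(ii) On $\mathbb R$, take $\Delta=1$, $x_0=0$, $P(x)=\eta+\int_0^x\psi(\tau_+)\,d\tau$ and $\Gamma(x)=g(x_+)$. Conditions (A1) and (A2) are immediate.

For (A3), put $s=x_+$, $s'=y_+$ and $\tau=|y-x|$. Then $\psi(s')-g(s)\le e(s,\tau)\le e(|x|,\tau)$. If $g(s)>\psi(s')$, then $s'<s$, and

$$g(s)-\psi(s')\le\psi(s)-g(s')=e(s',s-s')\le e(|x|,\tau).$$

Thus (A3) holds.

Here $e_1=e$ and $e_2(t,\tau)=\psi(t+\tau)$, so (2) and (4) give $x_n=t_n$ and $r(x_n)=\rho_n$ by induction. If $\{t_n\}$ is bounded, Theorem 1 shows that $\varphi(t^*)=t^*$. The converse follows from (i). $\square$

**Remark 3.** Take $g(t)=K_1t+l$, $e(t,\tau)=K_0t+\mu+K\tau$ and $\psi(t)=\mu+l+\sigma t$, where $\sigma=\max\{K,K_0+K_1\}>0$. If

$$\mu+l<1,\qquad 2\sigma\eta\le(1-\mu-l)^2,$$

then part (i) applies, with $R$ the smaller root of $\varphi(t)=t$. This is the condition of Yamamoto [10] for the Newton-like algorithm with exact inverses, quoted in [1, Theorem 7]. It therefore also suffices for (2), whatever the truncation orders.

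## 6. Numerical Examples

**Example 1.** Consider the system of [1, Example 1],

$$G(u,v)=\big(u-0.1\sin u-0.3\cos v+0.4,\ \ v-0.2\cos u+0.1\sin v+0.3\big),$$

with $\Delta=I$ and $L=G'$. In the norm $\max\{|u|/\sqrt3,\,|v|/\sqrt2\}$, we have $\|\Gamma\|\le0.1+\sqrt{0.06}<0.345$ everywhere, and $G'$ is Lipschitz. Condition (15) holds for $\gamma=0.345$ and $k=1,2$. For these orders, algorithm (2) converges from every point of $\mathbb R^2$.

**Example 2.** Let $k=1$, $L=G'$ and $w(t)=t$. The requirement $\alpha_2-\alpha_1<\delta$ in [1] forces $\delta<2(1/a-\bar bq)$, and hence $\|r(x_0)\|<2\bar b(1/a-\bar bq)$. Table 1 compares this restriction with Corollary 3.

**Table 1.** Bounds on the initial residual, evaluated from the formulas above.

| $\gamma$ | Upper limit for [1, Theorem 2] | Lower bound for $\eta^*$ | Upper bound for $\eta^*$ |
|---|---|---|---|
| 0.40 | 1.50 | $+\infty$ | $+\infty$ |
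| 0.45 | 1.17 | 3.95 | 7.91 |
| 0.90 | not applicable | 0.38 | 11.4 |
| 0.99 | not applicable | 0.0398 | 1.20 |

For $\gamma=0.99$, Remark 2(1) shows that Newton's algorithm can already cycle at the residual $0.0004$.

## 7. Concluding Remarks

The restriction $\gamma<1/2$ is not intrinsic to the hybrid algorithm. Splitting off the last Neumann term gives a semi-local theorem that contains the earlier one and covers the full range $\gamma+\mu<1$.

In the class $\mathcal C(\gamma,w)$, the resulting criterion is exact for the decrease of the residual. For unbounded $w$, it is also exact for global convergence. When the threshold $\eta^*(w)$ is finite, we have determined it only up to the constants in (13). Its exact value, and an analogue of the upper bound in (13) for $L\ne G'$, are not settled here.
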